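\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vm}[1]{\boldsymbol{#1}}
\newcommand{\mse}{\mathsf{mse}}
\newcommand{\gmse}{\mathsf{mse}^{\mathsf{g}}}
\newcommand{\emse}{\mathsf{mse}_{\mathsf{eq}}}

\begin{document}

\title{A Short Proof of the MMSE Formula for\\
Compressive Sensing of Block Sparse Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{minimum mean square error} (MMSE) of recovering a
\emph{block sparse} Gaussian signal from noisy random projections is
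studied. Vehkaper\"a, Chatterjee and Skoglund found by the non-rigorous
replica method that its limit is a weighted sum of \emph{Tse-Hanly}
terms, the same as if a \emph{genie} had revealed the active blocks.
We give a short and self-contained proof. The chain rule of mutual
information shows that a vanishing fraction of the measurements makes
up for the absence of the genie, and a single trace identity then gives
the genie-aided error. The posterior of the mixture is never computed
and the active blocks are never estimated. The proof covers strict and
approximate sparsity, and yields a finite size error bound that is
uniform in the number of blocks.
\end{abstract}

\section{Introduction}

In noisy \emph{compressive sensing} (CS) \cite{CRT,Donoho}, a sparse
vector $\vm{x}\in\R^{N}$ is to be reconstructed from
\begin{equation}
\vm{y}=\vm{A}\vm{x}+\vm{n}\in\R^{M},
\label{eq:model}
\end{equation}
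where the matrix $\vm{A}$ is known and $\vm{n}$ is noise. The vector is
\emph{block sparse} \cite{EKB} if its significant entries fill a few
blocks of a fixed partition of the coordinates.

Vehkaper\"a, Chatterjee and Skoglund \cite{VCS} modeled such a vector
as a Gaussian mixture with one component for each set of active blocks.
They obtained the large system limit of the \emph{minimum mean square
error} (MMSE) in terms of the \emph{Tse-Hanly} equation \cite{TH}, and
concluded that a \emph{genie} who discloses the active blocks is
asymptotically of no help. Their derivation uses the \emph{replica
method}. It assumes self-averaging, replica symmetry, continuation in
the number of replicas and several exchanges of limits.

Rigorous MMSE formulas have since been obtained, by long arguments, for
signals with independent identically distributed (IID) entries
\cite{RP}, with IID sections of fixed length \cite{BMDK}, and with a
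support whose probability depends only on its size \cite{HM}. These
models do not include that of \cite{VCS}, where the blocks grow with
$N$, and we know of no earlier rigorous proof for it. The genie-aided
error is a standard lower bound for Gaussian mixtures \cite{FCKE}. The
obvious way to match it would be to construct a detector of the active
blocks, prove it consistent, control the error when it fails, and then
invoke a limit theorem for the spectrum of a random matrix.

In this paper the full result of \cite{VCS} is proved without any of
these steps. If there are $R$ blocks, all measurements together carry
at most $R$ bits about the active set. Hence one of the last $J$
measurements carries at most $R/J$ new bits, and the genie hardly helps
in predicting it. But predicting a fresh random projection of $\vm{x}$
is the same problem as estimating $\vm{x}$. So the MMSE lies, up to a
small error, between the genie-aided errors for $M$ and for $M-J$
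measurements, and these have the same limit when $J/M\to0$.

The ingredients have precedents. Revealing the measurements one at a
time is the method of Reeves and Pfister \cite{RP}, and changing $o(M)$
rows is used by Barbier and Macris \cite{BM}. Selecting a small term in
the chain rule is familiar from sequential prediction \cite{MF} and
from Montanari's pinning argument \cite{Mon}. Wu and Verd\'u
\cite[Theorem~10]{WV} bound a difference of MMSEs by a conditional
mutual information for bounded variables, and Xu and Raginsky \cite{XR}
combine such bounds with the chain rule for data that are IID given the
hidden parameter. Lemma~\ref{lem:genie} adapts this idea to
measurements that remain dependent given the active set.
Lemma~\ref{lem:TH} is a finite size form of the result of \cite{TH}.
Its proof is the leave-one-out argument of Silverstein and Bai
\cite{SB}, carried out at a single real point. Both lemmas are proved
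in full in the Appendix, and none of the cited results is used.

\subsection{Notation}

The Gaussian law with mean $\vm{\mu}$ and covariance $\vm{\Sigma}$ is
$\mathcal{N}(\vm{\mu},\vm{\Sigma})$. The Euclidean norm is $\|\cdot\|$,
and $\|v\|_{L^p}=(\E|v|^p)^{1/p}$ for a scalar random variable $v$.
Entropy $H$ and mutual information $I$ are in nats. The identity matrix
is $\vm{I}$, and $\preceq$ is the positive semidefinite order.

\section{System Model}

\subsection{Block Sparsity}

Let $N=QR$ and split the coordinates into $R$ blocks of length $Q$. The
\emph{active set} $S\subseteq\{1,\ldots,R\}$ has an arbitrary
distribution on the sets with $1\le|S|\le K$, and we write
$\omega_k=\Pr(|S|=k)$. Note that $H(S)\le R\log2\le R$.

\begin{definition}
\label{def:source}
Let $0\le\delta^2\le1$. The vector $\vm{x}$ is \emph{approximately $K$
block sparse} if, given $S$, it has law $\mathcal{N}(\vm{0},\vm{D})$
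with $\vm{D}=\diag(d_1,\ldots,d_N)$, where $d_i=1$ in the blocks that
belong to $S$ and $d_i=\delta^2$ in the others. It is \emph{strictly}
$K$ block sparse if $\delta^2=0$.
\end{definition}

This is the source of \cite{VCS}, whose mixture weight $\omega_{k,l}$
is the probability that $S$ is the $l$th set of size $k$.

\subsection{Posterior Mean Estimation}

In \eqref{eq:model}, let $\vm{A}$ have IID $\mathcal{N}(0,1/M)$
entries, let $\vm{n}\sim\mathcal{N}(\vm{0},\sigma^2\vm{I})$ with
$\sigma^2>0$, and let $\vm{A}$, $\vm{n}$ and $(S,\vm{x})$ be
independent. The load is $\beta=N/M$.

Let $\vm{a}_j^{\T}$ be the $j$th row of $\vm{A}$, and collect the first
$m$ measurements in $Y_m=(\vm{a}_j,y_j)_{j\le m}$. For $0\le m\le M$,
the per-component MMSEs without and with the genie are
\begin{align}
\mse_m&=\E\|\vm{x}-\E\{\vm{x}\mid Y_m\}\|^2/N,\\
\gmse_m&=\E\|\vm{x}-\E\{\vm{x}\mid Y_m,S\}\|^2/N.
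\end{align}
More data cannot increase an MMSE. Thus both sequences are
non-increasing in $m$, and $\gmse_m\le\mse_m$. The quantity to be
determined is $\mse(\sigma^2)=\mse_M$.

\section{Main Results}

\subsection{Equivalent AWGN Channel}

Fix an active set of size $k$, and suppose that
$\vm{x}\sim\mathcal{N}(\vm{0},\vm{D})$ is observed directly in additive
white Gaussian noise (AWGN) of variance $\xi^2$. The per-component MMSE
is then
\begin{align}
\emse^{(k)}(\xi^2)
&=\frac1N\sum_{i=1}^N\frac{d_i}{1+d_i/\xi^2}\nonumber\\
&=\frac kR\,\frac{\xi^2}{\xi^2+1}
+\frac{R-k}{R}\,\frac{\delta^2\xi^2}{\xi^2+\delta^2}.
\label{eq:awgn}
\end{align}
Let $\xi_k^2>0$ solve the fixed point equation
\begin{equation}
\xi_k^2=\sigma^2+\beta\,\emse^{(k)}(\xi_k^2),
\label{eq:fp}
\end{equation}
and put
\begin{equation}
\emse=\sum_{k=1}^K\omega_k\,\emse^{(k)}(\xi_k^2).
\end{equation}
In terms of $t_k=1/\xi_k^2$, equation \eqref{eq:fp} reads $F_k(t_k)=1$,
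where
\begin{equation}
F_k(t)=\sigma^2t+\frac1M\sum_{i=1}^N\frac{d_it}{1+d_it}.
\label{eq:F}
\end{equation}
Since $F_k(0)=0$ and $F_k'\ge\sigma^2$ on $[0,\infty)$, the solution
exists, is unique, and satisfies $t_k\le1/\sigma^2$ and
\begin{equation}
|t-t_k|\le|F_k(t)-1|/\sigma^2\qquad\text{for all }t\ge0.
\label{eq:stab}
\end{equation}

\begin{theorem}
\label{thm:main}
For every source as in Definition~\ref{def:source},
\begin{equation}
|\mse(\sigma^2)-\emse|\le C\,Q^{-1/3},
\end{equation}
where $C$ depends only on $\beta$ and $\sigma^2$. In particular,
$\mse(\sigma^2)\to\emse$ as $M,N,Q\to\infty$ with $\beta$ and $R$
fixed, which is Claim~1 of \cite{VCS}.
\end{theorem}

The proof has two steps. The first trades the genie for $J$
measurements, and the second evaluates the genie-aided error.

\begin{lemma}
\label{lem:genie}
For every integer $1\le J\le M$,
\[
\mse_M\le\gmse_{M-J}
+12\Big(1+\frac{\sigma^2}{\beta}\Big)\sqrt{\frac{H(S)}{J}}.
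\]
\end{lemma}

\begin{lemma}
\label{lem:TH}
For every integer $0\le J\le M$,
\[
|\gmse_{M-J}-\emse|\le
\Big(1+\frac{\beta}{\sigma^2}\Big)\frac{3}{\sigma^2\sqrt M}
+\frac{J}{\sigma^2M}.
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Bound $\mse_M$ from below by $\gmse_M$ and from above by
Lemma~\ref{lem:genie}, and apply Lemma~\ref{lem:TH} to both bounds.
As $H(S)\le R$, this gives
\[
|\mse_M-\emse|\le C_0(\beta,\sigma^2)
\bigg(\frac1{\sqrt M}+\frac JM+\sqrt{\frac RJ}\bigg)
\]
for $1\le J\le M$. Take $J=\lceil MQ^{-1/3}\rceil$ and use
$1/M\le R/M=\beta/Q$.
\end{IEEEproof}

\subsection{Performance in the Strictly Block Sparse Limit}

The closed form in \cite[Proposition~2]{VCS} now follows, whatever the
order of the limits $Q\to\infty$ and $\delta^2\to0^+$.

\begin{proposition}
Let $\beta_k=\beta k/R$ and
\begin{equation}
\bar\xi_k^2=\tfrac12\Big(\beta_k+\sigma^2-1
+\sqrt{(\beta_k+\sigma^2-1)^2+4\sigma^2}\Big).
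\label{eq:closed}
\end{equation}
Then, for all $0\le\delta^2\le1$,
\begin{multline}
\bigg|\mse(\sigma^2)-\sum_{k=1}^K\omega_k\frac kR\,
\frac{\bar\xi_k^2}{\bar\xi_k^2+1}\bigg|\\
\le C\,Q^{-1/3}+\Big(1+\frac{\beta}{\sigma^4}\Big)\delta^2.
\end{multline}
\end{proposition}

\begin{IEEEproof}
For $\delta^2=0$, equation \eqref{eq:fp} is the quadratic
$\xi^4-(\beta_k+\sigma^2-1)\xi^2-\sigma^2=0$ in $\xi^2$, whose positive
root is \eqref{eq:closed}. Put $\bar t_k=1/\bar\xi_k^2\le1/\sigma^2$.
For general $\delta^2$, the inactive blocks add at most
$\beta\delta^2/\sigma^2$ to $F_k(\bar t_k)$, so
$|\bar t_k-t_k|\le\beta\delta^2/\sigma^4$ by \eqref{eq:stab}. At
$\xi^2=\xi_k^2$, the first term of \eqref{eq:awgn} is $(k/R)/(1+t_k)$,
which is therefore within $\beta\delta^2/\sigma^4$ of
$(k/R)/(1+\bar t_k)$. The second term is at most $\delta^2$. Now apply
Theorem~\ref{thm:main}.
\end{IEEEproof}

\begin{remark}
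The constant $C$ does not depend on $R$, $K$, $\delta^2$ or the law of
$S$. The number of blocks need not stay fixed as in \cite{VCS}. It is
enough that their length tends to infinity, however slowly compared
with $N$.
\end{remark}

\begin{remark}
A small $H(S)$ does not by itself make the genie useless. Take $R=2$,
$\delta^2=0$, one active block chosen uniformly, and the fixed matrix
$\vm{A}=[\vm{I}\;\,\vm{I}]$. Then $\vm{y}$ is independent of $S$, and
the genie lowers the MMSE by $1/(4+4\sigma^2)$ for every $Q$.
Lemma~\ref{lem:genie} relies on each new row being isotropic and
independent of the earlier ones.
\end{remark}

Theorem~\ref{thm:main} and Lemma~\ref{lem:TH} with $J=0$ also give
\cite[Corollary~1]{VCS}, with a rate.

\begin{corollary}
Knowledge of the active blocks lowers the per-component MMSE by at most
$C'Q^{-1/3}$, where $C'$ depends only on $\beta$ and $\sigma^2$.
\end{corollary}

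\section{Conclusions}

The replica prediction of \cite{VCS} for the MMSE of block sparse CS
was proved for every load and every positive noise variance. The
sparsity pattern enters the argument in only two ways. Its entropy
bounds the value of the genie, and its size determines the Tse-Hanly
fixed point. No attempt was made to optimize the rate $Q^{-1/3}$.

\appendix[Proofs of Lemmas~\ref{lem:genie} and~\ref{lem:TH}]

\begin{IEEEproof}[Proof of Lemma~\ref{lem:genie}]
The row $\vm{a}_{m+1}$ is independent of $(S,\vm{x},Y_m)$, so the chain
rule gives
\[
\sum_{m=0}^{M-1}I(S;y_{m+1}\mid Y_m,\vm{a}_{m+1})=I(S;Y_M)\le H(S).
\]
One of the last $J$ terms is thus at most $H(S)/J$. Fix its index
$m\ge M-J$, and write $y=y_{m+1}$ and $Z=(Y_m,\vm{a}_{m+1})$. The genie
changes the prediction of $y$ by
\begin{align*}
u&=\E\{y\mid Z,S\}-\E\{y\mid Z\}\\
&=\vm{a}_{m+1}^{\T}
\big(\E\{\vm{x}\mid Y_m,S\}-\E\{\vm{x}\mid Y_m\}\big).
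\end{align*}
Averaging over $\vm{a}_{m+1}$, which has covariance $\vm{I}/M$, and
using the orthogonality principle, we get
\begin{equation}
\E u^2=\beta\,(\mse_m-\gmse_m)\ge\beta\,(\mse_M-\gmse_{M-J}),
\label{eq:gap}
\end{equation}
where the inequality is monotonicity in $m$.

To bound $\E u^2$, draw $y'$ from the law of $y$ given $Z$,
conditionally independently of $S$. Since $u$ is a function of $(Z,S)$
and $\E\{u\mid Z\}=0$, we have
\[
\E\{uy\}=\E\big\{u\,(u+\E\{y\mid Z\})\big\}=\E u^2,
\quad\E\{uy'\}=0.
\]
Let $p$ and $q$ be the densities of $(Z,S,y)$ and $(Z,S,y')$ with
respect to a common measure. The inequality $-\log s\ge1-s$ with
$s=\sqrt{q/p}$ gives
\[
\int(\sqrt p-\sqrt q)^2\le\int p\log\frac pq
=I(S;y\mid Z)\le\frac{H(S)}J.
\]
By the Cauchy--Schwarz inequality, therefore,
\begin{align}
\E u^2&=\int uy\,(\sqrt p+\sqrt q)(\sqrt p-\sqrt q)\nonumber\\
&\le\big(\|uy\|_{L^2}+\|uy'\|_{L^2}\big)\sqrt{H(S)/J}\nonumber\\
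&\le4\,\|y\|_{L^4}^2\sqrt{H(S)/J}.
\label{eq:CS}
\end{align}
The last step is Cauchy--Schwarz again, with
$\|y'\|_{L^4}=\|y\|_{L^4}$ and, by Jensen's inequality,
$\|u\|_{L^4}\le2\|y\|_{L^4}$.

Finally, given $\vm{x}$, the variable $y$ is zero-mean Gaussian with
variance $v=\sigma^2+\sum_ix_i^2/M$, and $\|x_i^2\|_{L^2}\le\sqrt3$.
Hence $\|y\|_{L^4}^2=\sqrt3\,\|v\|_{L^2}\le3(\sigma^2+\beta)$.
Inserting this in \eqref{eq:CS} and comparing with \eqref{eq:gap}
proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:TH}]
Condition on $S$ throughout, and put $k=|S|$ and $m=M-J$. Let $\vm{B}$
consist of the first $m$ rows of $\vm{A}$. Its columns $\vm{b}_i$ are
IID $\mathcal{N}(\vm{0},\vm{I}/M)$. Define
\[
\vm{G}=\Big(\sigma^2\vm{I}
+\sum_{i=1}^Nd_i\vm{b}_i\vm{b}_i^{\T}\Big)^{-1},
\]
let $\vm{G}_i$ be the same inverse with the $i$th term left out, and
set
\[
\gamma_i=\vm{b}_i^{\T}\vm{G}_i\vm{b}_i,\qquad\gamma=\tr(\vm{G})/M.
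\]
(If $m=0$, these are zero.) Since
$\vm{G}^{-1}\vm{G}_i\vm{b}_i=(1+d_i\gamma_i)\vm{b}_i$, we have
$\vm{b}_i^{\T}\vm{G}\vm{b}_i=\gamma_i/(1+d_i\gamma_i)$. This has two
consequences. First, the Gaussian posterior covariance
$\vm{D}-\vm{D}\vm{B}^{\T}\vm{G}\vm{B}\vm{D}$ has diagonal entries
\begin{equation}
\operatorname{Var}(x_i\mid Y_m,S)=\frac{d_i}{1+d_i\gamma_i}.
\label{eq:var}
\end{equation}
Second, the identity $\tr(\vm{G}\vm{G}^{-1})=m$ becomes
\begin{equation}
\sigma^2\gamma+\frac1M\sum_{i=1}^N
\frac{d_i\gamma_i}{1+d_i\gamma_i}=1-\frac JM.
\label{eq:trace}
\end{equation}

The matrix $\vm{G}_i$ is independent of $\vm{b}_i$, and
$\vm{0}\preceq\vm{G}\preceq\vm{G}_i\preceq\vm{I}/\sigma^2$. Given
$\vm{G}_i$, the Gaussian quadratic form $\gamma_i$ has mean
$\tr(\vm{G}_i)/M$ and variance
$2\tr(\vm{G}_i^2)/M^2\le2/(\sigma^4M)$. Also, $\vm{G}_i-\vm{G}$ has
rank at most one, so its trace lies in $[0,1/\sigma^2]$. It follows
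that
\[
\E|\gamma_i-\gamma|\le\frac{\sqrt2}{\sigma^2\sqrt M}
+\frac1{\sigma^2M}\le\frac3{\sigma^2\sqrt M}=:\varepsilon.
\]

As $d_i\le1$, the functions $d_it/(1+d_it)$ and $d_i/(1+d_it)$ are
$1$-Lipschitz in $t\ge0$. Comparing \eqref{eq:trace} with \eqref{eq:F}
thus gives $\E|F_k(\gamma)-1|\le\beta\varepsilon+J/M$, and
\eqref{eq:stab} yields
\[
\E|\gamma_i-t_k|\le\varepsilon+(\beta\varepsilon+J/M)/\sigma^2.
\]
The expectation of \eqref{eq:var} differs from $d_i/(1+d_it_k)$ by at
most the same amount. Averaging over $i$ as in \eqref{eq:awgn}, and
then over $S$, proves the lemma.
\end{IEEEproof}

\end{document}
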